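\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem*{defn}{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}

\title{Energy Estimates for Bilinear Schr\"odinger Equations\\ beyond Bounded Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boussa\"id, Caponigro and Chambrion bounded the energy of a quantum system $\psi'=(A+uB)\psi$, with $\ii A$ semibounded, in terms of the total variation of $u$. We determine how regular a bounded, compactly supported control must be when $B$ is $|A|^\alpha$-bounded. For $0<s<\alpha<1$, such a control gives an energy estimate in $D(|A|^s)$ for every pair $(A,B)$ with relative bound zero if and only if it lies in the Nikolskii space $B^\alpha_{1,\infty}$. For $\alpha=1$ and $0<s\le1$, the necessary and sufficient condition is bounded variation. For $0<\alpha<1$ and an arbitrary relative bound, we prove an estimate in $D(|A|^\alpha)$ in terms of the $1/\alpha$-variation of $u$, and the exponent $1/\alpha$ is optimal. These estimates for $\alpha<1$ extend to higher norms when $B$ is correspondingly regular. We also obtain propagators and uniform error bounds for Galerkin approximations.
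\end{abstract}

\section{Introduction}

\subsection{Physical context}
A quantum particle driven by a field of intensity $u(t)$ is commonly modelled by
\[
\ii\,\partial_t\psi=(-\Delta+V(x))\psi+u(t)W(x)\psi ,
\]
which is an instance of the bilinear system
\begin{equation}\label{main}
\frac{\dd\psi}{\dd t}=(A+u(t)B)\psi .
\end{equation}
When $B$ is unbounded, an oscillating control can send the state to infinite energy in finite time. Some regularity of $u$ is then needed even to define the evolution.

The classical assumption, due to Kato \cite{Kato}, is bounded variation. In \cite{BCC}, Boussa\"id, Caponigro and Chambrion gave an elementary construction of the propagator $\Upsilon^u$, based on the estimate
\begin{equation}\label{old}
\|A\Upsilon^u_{T,0}\psi\|\le e^{2a\,TV(u)/\delta}\|A\psi\|
\qquad\text{if } \|B\psi\|\le a\|A\psi\| \text{ on } D(A) \text{ and } a|u|<1-\delta .
\end{equation}
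When $A$ has discrete spectrum and $B$ is $|A|^\alpha$-bounded with $\alpha<1$, they deduced that Galerkin approximations converge uniformly on bounded sets of $L^1\cap BV$. Exponential growth in $TV(u)$ does occur \cite{BCCtv}, and H\"older continuity in time is not enough for general evolution equations \cite{SG}.

Rougher controls have been treated under additional structure. One may assume a bound on the commutator of $A$ and $B$, or a related condition \cite{BCCweak,BCCreg,MR}. One may also use the dispersive properties of a particular equation \cite{BDR}. For parabolic equations, a time-dependent term of lower order is known to need less regularity in time \cite{Ouhabaz}. We study this trade-off for unitary dynamics, without any assumption on commutators or dispersion.

\subsection{Abstract framework and notations}
Let $A$ be skew-adjoint in a separable Hilbert space $\HH$, with $\ii A$ bounded from below. Up to a global phase we may assume $\ii A=|A|\ge0$. For $s\in\R$, let $\HH_s$ be the Hilbert space with norm $\|\psi\|_s=\|(1+|A|)^s\psi\|$. Fix $0<\alpha\le1$ and $r\ge\alpha$.

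\begin{hypo}\label{H1}
$A$ is skew-adjoint, $\ii A\ge0$, and $B$ is skew-symmetric on $\HH_r$ and bounded from $\HH_r$ to $\HH_{r-\alpha}$.
\end{hypo}

For $\kappa\ge1$, set $d_\kappa=\|(\kappa+|A|)^{r-\alpha}B(\kappa+|A|)^{-r}\|$. By skew-symmetry, duality and interpolation, $B$ extends so that
\begin{equation}\label{scale}
\|(\kappa+|A|)^{\sigma-\alpha}B(\kappa+|A|)^{-\sigma}\|\le d_\kappa,\qquad \alpha-r\le\sigma\le r .
\end{equation}
Using \eqref{scale} with $\kappa=1$ and $\sigma\in\{\alpha,r\}$, we get $\|(\kappa+|A|)^{r-\alpha}B\psi\|\le C_rd_1(\|\psi\|_r+\kappa^{r-\alpha}\|\psi\|_\alpha)$. Hence $\sup_{\kappa\ge1}d_\kappa<\infty$.

\begin{hypo}\label{H2}
$(A,B)$ satisfies Hypothesis \ref{H1}, and $d_\kappa\to0$ as $\kappa\to\infty$.
\end{hypo}

The basic case, which is the one considered in \cite{BCC}, is $r=\alpha$. Hypothesis \ref{H1} then means that $\|B\psi\|\le a\||A|^\alpha\psi\|+b\|\psi\|$ for some $a,b$. Hypothesis \ref{H2} means that $a$ can be taken arbitrarily small.

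A \emph{control} is a real function $u\in L^1(\R)\cap L^\infty(\R)$. We use the quantities
\begin{gather*}
TV_\alpha(u)=\sup_{h>0}h^{-\alpha}\int_\R|u(t+h)-u(t)|\,\dd t,\qquad
V_p(u)=\sup_{t_0<\dots<t_n}\Big(\sum_i|u(t_{i+1})-u(t_i)|^p\Big)^{1/p},\\
\omega_h(t)=h^{-1-\alpha}\int_{-h}^h|u(t+\tau)-u(t)|\,\dd\tau,\qquad
\MM_\alpha(u)=\int_\R\sup_{0<h\le1}\omega_h(t)\,\dd t .
\end{gather*}
Here $TV_1$ is the essential total variation. For $\alpha<1$, $TV_\alpha$ is the seminorm of the Nikolskii space $B^\alpha_{1,\infty}$. Maximal functions such as $\sup_h\omega_h$ are studied in \cite{DS}. Note that $\int\omega_h\le2\,TV_\alpha(u)$.

A \emph{truncation} is an orthogonal projection $\pi$ that commutes with $A$ and for which $A\pi$ is bounded. It has \emph{level} $\Lambda\ge1$ if $1+|A|\ge\Lambda$ on $\ker\pi$. We denote by $X^u_\pi(t,t_0)$ the unitary propagator of $x'=(A+u\pi B)x$ on the range of $\pi$, where all operators are bounded. A \emph{solution} of \eqref{main} is a bounded $\HH$-valued function that satisfies the integrated equation in $\HH_{-1}$.

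\begin{defn}
Let $s>0$. A control $u$ is \emph{$s$-admissible} for $(A,B)$ if the following two properties hold.
\begin{enumerate}
\item As the level of $\pi$ tends to infinity, $X^u_\pi(t,t_0)\pi$ converges strongly to a strongly continuous unitary propagator $\Upsilon^u_{t,t_0}$ whose trajectories solve \eqref{main}.
\item There is $R$ such that $\|\Upsilon^u_{t,t_0}\psi\|_s\le R\|\psi\|_s$ for all $t,t_0\in\R$ and $\psi\in\HH_s$.
\end{enumerate}
\end{defn}

By interpolation, an $s$-admissible control is $s'$-admissible for $0<s'<s$.

\subsection{Contribution of this paper}
The first result decides, for each individual control, whether the energy estimate holds for all pairs satisfying Hypothesis \ref{H2}.

\begin{thm}\label{T1}
Assume either $0<\alpha<1$, $r\ge\alpha$ and $0<s<r$, or $\alpha=r=1$ and $0<s\le1$. A control $u$ supported in $[0,T]$ is $s$-admissible for every pair satisfying Hypothesis \ref{H2} if and only if $TV_\alpha(u)<\infty$.

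If $TV_\alpha(u)=\infty$, there is a direct sum $(A,B)$ of finite dimensional systems, with $A$ of compact resolvent, that satisfies Hypothesis \ref{H2} for every $r\ge\alpha$ and for which $\Upsilon^u_{T,0}\HH_s\not\subset\HH_s$ for every $s>0$.
\end{thm}

For $\alpha=1$ the sufficiency is the result of \cite{Kato,BCC}, and Theorem \ref{T1} supplies its converse. For $\alpha<1$ the sufficiency follows from the next result, which also covers arbitrary relative bounds and the endpoint $s=r$.

\begin{thm}\label{T2}
Let $0<\alpha<1$, $r\ge\alpha$ and $\alpha/2<s\le r$. There is $C=C(\alpha,r,s)$ with the following property. Let $(A,B)$ satisfy Hypothesis \ref{H1}, let $u$ be a control, and let $\kappa\ge1$ satisfy $Cd_\kappa\|u\|_{L^\infty}\le\kappa^{1-\alpha}$, as every large $\kappa$ does.
\begin{enumerate}
\item[(a)] If $s<r$ and $Cd_\kappa TV_\alpha(u)\le1$, then $u$ is $s$-admissible and
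\[
\|(\kappa+|A|)^s\Upsilon^u_{t,t_0}\psi\|\le C\|(\kappa+|A|)^s\psi\| .
\]
\item[(b)] If $s=r$ and $\MM_\alpha(u)<\infty$, then $u$ is $r$-admissible and
\[
\|(\kappa+|A|)^r\Upsilon^u_{t,t_0}\psi\|\le Ce^{Cd_\kappa\MM_\alpha(u)}\|(\kappa+|A|)^r\psi\| .
\]
Moreover, $\MM_\alpha(u)\le C(T+2)^{1-\alpha}V_{1/\alpha}(u)$ if $u$ is supported in $[0,T]$.
\end{enumerate}
\end{thm}

Part (b) is the analogue of \eqref{old} with the $1/\alpha$-variation in place of the total variation. It applies to every control that is $\alpha$-H\"older on $[0,T]$ and zero elsewhere. It bounds the norm of $D(|A|^\alpha)$ when $r=\alpha$, and that of $D(A)$ when $r=1$. We show by examples that the exponent $1/\alpha$ cannot be increased, that the smallness in (a) cannot be dropped, and that no order $s>r$ can be reached. We have not found Theorem \ref{T2}, or the necessity in Theorem \ref{T1}, in the literature.

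Several ingredients are classical. Mollifying a coefficient at a scale tied to the frequency, and building counterexamples from resonant bursts, are ideas of Colombini, De Giorgi and Spagnolo \cite{CDS}. See \cite{CDFM} for integral regularity conditions in that theory. The use of a translation variable as a clock is familiar from Howland's work \cite{Howland}. The difficulty in the converse is that the control is prescribed, while the clock has to be realized with a semibounded operator.

\subsection{Content of the paper}
Section \ref{S2} proves Theorem \ref{T2} and the sufficiency in Theorem \ref{T1}. Section \ref{S3} gives the consequences for Galerkin approximations. Section \ref{S4} proves the necessity. Section \ref{S5} contains the counterexamples and two physical models.

\section{Construction of the propagators}\label{S2}

In Sections \ref{S21} and \ref{S22} we assume Hypothesis \ref{H1} and work on the range of a fixed truncation $\pi$. Set
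\[
K=\kappa+|A|,\quad W=\ii\pi B\pi,\quad K_c=K+cW,\quad |f|_\sigma=\|K^\sigma f\|,
\]
and $d=d_\kappa$, $m=\|u\|_{L^\infty}$, $\varepsilon=md\kappa^{\alpha-1}$. The operators $K$ and $W$ are bounded and self-adjoint. By \eqref{scale}, $|Wf|_{\sigma-\alpha}\le d|f|_\sigma$ for $0\le\sigma\le r$. Up to a phase, the truncated equation is
\begin{equation}\label{trunc}
\ii\psi'=K_{u(t)}\psi .
\end{equation}
We assume $\varepsilon\le1/2$. The constants, including those implicit in $\asymp$, depend only on the exponents $\alpha,r,s$.

\subsection{Spectral filters}\label{S21}
In this subsection $\alpha<1$, so that $\rho:=r+1-\alpha>r$.

\begin{lem}\label{L1}
For $|c|\le m$ and $|\sigma|\le\rho$, we have $K_c\ge K/2$ and $\|K_c^\sigma f\|\asymp|f|_\sigma$.
\end{lem}
\begin{proof}
The first claim follows from $|\langle f,cWf\rangle|\le md|f|_{\alpha/2}^2\le\varepsilon|f|_{1/2}^2$. For $0\le\tau\le r-\alpha$ we have $|cWf|_\tau\le\varepsilon|f|_{\tau+1}$, hence $|K_cf|_\tau\asymp|f|_{\tau+1}$. The case $\tau=0$ and interpolation prove the second claim for $0\le\sigma\le1$. If it holds for $\sigma=\tau\in[0,r-\alpha]$, then $\|K_c^{\tau+1}f\|\asymp|K_cf|_\tau\asymp|f|_{\tau+1}$. It therefore holds on $[0,\rho]$, and on $[-\rho,0]$ by duality.
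\end{proof}

Let $n=\lceil r\rceil+2$ and $\lambda_j=2^j\kappa$ for $j\ge0$. Let $P_j$ be the spectral projection of $K$ on $[\lambda_j,\lambda_{j+1})$. For $|c|\le m$, define
\begin{gather*}
L=\lambda_j(\lambda_j+K_c)^{-1},\qquad S=1-L,\qquad Q_j(c)=S^nL,\\
\Xi_j(c;f)=\|[Q_j(c),W]f\|+\lambda_j\|\partial_cQ_j(c)f\| .
\end{gather*}
The operator $Q_j(c)$ selects the energies of order $\lambda_j$ of the perturbed Hamiltonian $K_c$.

\begin{lem}\label{L2}
For $c\in[-m,m]$ and for any sequence $(c_j)$ in $[-m,m]$,
\begin{gather}
\Xi_j(c;f)\le Cd\lambda_j^{\alpha-\sigma}|f|_\sigma\qquad(0\le\sigma\le r),\label{Xi1}\\
\sum_j\lambda_j^{2(r-\alpha)}\,\Xi_j(c_j;f)^2\le Cd^2|f|_r^2 .\label{Xi2}
\end{gather}
\end{lem}
\begin{proof}
By Lemma \ref{L1} and the functional calculus of $K_c$,
\begin{equation}\label{calc}
|S^aL^{a'}f|_\tau\le C\lambda_j^{\tau-\sigma}|f|_\sigma
\qquad\text{if } -a'\le\sigma-\tau\le a \text{ and } |\sigma|,|\tau|\le\rho .
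\end{equation}
Since $\lambda_j\partial_cS=-\lambda_j\partial_cL=LWL$, we have
\[
\lambda_j\partial_cQ_j=\sum_{a+b=n-1}S^aL\,W\,S^bL^2-S^nL\,W\,L .
\]
Thus $\Xi_j(c;f)$ is at most a sum of $n+3$ terms $\|Zf\|$ with $Z=S^aL^{a'}WS^bL^{b'}$. In each term $a+b\ge r+1$ and $b'\le2$, and either $a'=1$ or $Z=WS^nL$. We claim that every operator of this form satisfies
\begin{equation}\label{Z}
\|Zf\|\le Cd\lambda_j^{\alpha-\sigma}|f|_\sigma
\qquad\text{for } 0\le\sigma\le r,\text{ and for } 0\le\sigma\le\rho \text{ if } b\ge1 .
\end{equation}
We estimate the three factors of $Z$ through the norms $|\cdot|_\sigma$, $|\cdot|_\tau$, $|\cdot|_{\tau-\alpha}$ and $|\cdot|_0$. By \eqref{calc}, it is enough to find $\tau\in[0,r]$ with
\[
-b'\le\sigma-\tau\le b,\qquad -a'\le\tau-\alpha\le a .
\]
If $Z=WS^nL$, take $\tau=\alpha$. If $a'=1$, take $\tau=\min(\sigma,r,a+\alpha)$. This works because $\sigma-r\le b$ and $\sigma-a-\alpha\le r+1-a\le b$. So \eqref{Z} holds, and \eqref{Xi1} follows.

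For \eqref{Xi2}, let $\eta=\min(\alpha,1-\alpha)$. Suppose that operators $Z_j$ satisfy $\|Z_jg\|\le\lambda_j^{-\sigma}|g|_\sigma$ for both $\sigma=\sigma_0\pm\eta$. Then $\lambda_j^{\sigma_0}\|Z_jg\|\le C\sum_k2^{-\eta|j-k|}|P_kg|_{\sigma_0}$, and Young's inequality gives
\begin{equation}\label{square}
\sum_j\lambda_j^{2\sigma_0}\|Z_jg\|^2\le C|g|_{\sigma_0}^2 .
\end{equation}
By \eqref{Z}, this applies with $\sigma_0=r$ to the terms with $b\ge1$, after division by $Cd\lambda_j^\alpha$.

If $b=0$, then $a'=1$ and $a\ge r+1$. Writing $L^{b'}=1-S\sum_{0\le i<b'}L^i$ expresses $Z$ as $S^aLW$ minus terms with $b=1$. To the remaining term, apply \eqref{calc} and \eqref{square} with $Z_j=S^aL$, $g=Wf$ and $\sigma_0=r-\alpha$. Since $|Wf|_{r-\alpha}\le d|f|_r$, this proves \eqref{Xi2}.
\end{proof}

For $0<s<r$, set $[f]_s=\sup_k\lambda_k^s\|P_kf\|$. Apply \eqref{Xi1} to $P_kf$, with $\sigma=r$ if $k<j$ and $\sigma=0$ if $k\ge j$. Summing over $k$ gives
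\begin{equation}\label{Xi3}
\Xi_j(c;f)\le Cd\lambda_j^{\alpha-s}[f]_s .
\end{equation}

\begin{lem}\label{L3}
Let $0<s<r$. If $\varepsilon$ is small enough in terms of $\alpha,r,s$, then for any sequence $(c_j)$ in $[-m,m]$,
\[
\sum_j\lambda_j^{2r}\|Q_j(c_j)f\|^2\asymp|f|_r^2,\qquad
\sup_j\lambda_j^s\|Q_j(c_j)f\|\asymp[f]_s .
\]
\end{lem}
\begin{proof}
We have $Q_j(0)=q(K/\lambda_j)$ with $q(x)=x^n/(1+x)^{n+1}$. This function is bounded below on $[1,2]$ and bounded above by $\min(1,x^n)$. Since $n>r$, both claims hold when all $c_j$ vanish. In general, \eqref{Xi1} and \eqref{Xi3} give
\[
\|(Q_j(c_j)-Q_j(0))f\|\le m\lambda_j^{-1}\sup_{|c|\le m}\Xi_j(c;f)
\le C\varepsilon\,2^{-(1-\alpha)j}\min\big(\lambda_j^{-r}|f|_r,\ \lambda_j^{-s}[f]_s\big),
\]
and this error is absorbed when $\varepsilon$ is small.
\end{proof}

\subsection{Estimates on the $|A|^s$ norms}\label{S22}

\begin{prop}\label{Papriori}
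Under the assumptions of Theorem \ref{T2}, the two displayed estimates of that theorem hold with $X^u_\pi(t,t_0)$ in place of $\Upsilon^u_{t,t_0}$, for every truncation $\pi$ and every $\psi$ in its range.
\end{prop}
\begin{proof}
The condition on $\kappa$ makes $\varepsilon$ as small as needed. Let $u_j$ be the convolution of $u$ with $\lambda_j(1-\lambda_j|t|)_+$. This kernel has integral $1$ and its derivative has integral $0$, so
\[
|u_j|\le m,\qquad |u-u_j|\le\lambda_j^{-\alpha}\omega_{1/\lambda_j},\qquad
|u_j'|\le\lambda_j^{1-\alpha}\omega_{1/\lambda_j}.
\]
Let $\psi$ solve \eqref{trunc} and put $z_j(t)=Q_j(u_j(t))\psi(t)$. Since $Q_j(u_j)$ commutes with $K_{u_j}$,
\[
\ii z_j'=K_uz_j+(u-u_j)[Q_j(u_j),W]\psi+\ii u_j'\,\partial_cQ_j(u_j)\psi .
\]
As $K_u$ is self-adjoint, it follows that
\begin{equation}\label{key}
\|z_j(t)\|\le\|z_j(t_0)\|+\Big|\int_{t_0}^t\omega_{1/\lambda_j}(\tau)\,\lambda_j^{-\alpha}\,\Xi_j(u_j(\tau);\psi(\tau))\,\dd\tau\Big| .
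\end{equation}

For (b), multiply \eqref{key} by $\lambda_j^r$ and take the $\ell^2$ norm in $j$. Minkowski's inequality, \eqref{Xi2} and Lemma \ref{L3} give
\[
|\psi(t)|_r\le C|\psi(t_0)|_r+Cd\,\Big|\int_{t_0}^t\sup_{h\le1}\omega_h(\tau)\,|\psi(\tau)|_r\,\dd\tau\Big| ,
\]
and Gronwall's lemma concludes.

For (a), let $s'=(s+r)/2$ and $Y=\sup_t[\psi(t)]_{s'}$, which is finite because $K$ is bounded. By \eqref{key}, \eqref{Xi3} and Lemma \ref{L3},
\[
Y\le C[\psi(t_0)]_{s'}+Cd\,TV_\alpha(u)\,Y .
\]
The last term is absorbed when $d\,TV_\alpha(u)$ is small. Together with unitarity, this gives $\|P_jXP_k\|\le C\min(1,2^{-s'(j-k)})$ for $X=X^u_\pi(t,t_0)$. Hence
\[
2^{s(j-k)}\|P_jXP_k\|\le C2^{-\min(s,s'-s)|j-k|},
\]
and Young's inequality yields $|Xf|_s\le C|f|_s$.
\end{proof}

For $\alpha=r=1$, we recall the argument of \cite{Kato,BCC}. If $u$ is smooth, then $\big|\frac{\dd}{\dd t}\|K_u\psi\|\big|\le|u'|\,\|W\psi\|\le2d|u'|\,\|K_u\psi\|$. By mollification, every control with $d_\kappa\|u\|_{L^\infty}\le1/2$ therefore satisfies
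\begin{equation}\label{kato}
|X^u_\pi(t,t_0)f|_1\le3e^{2d_\kappa TV_1(u)}|f|_1 .
\end{equation}

\begin{lem}\label{L4}
Let $0<\alpha<\beta\le1$. Then $\MM_\alpha(u)\le C_{\alpha,\beta}TV_\beta(u)$. If $u$ is supported in $[0,T]$, then $\MM_\alpha(u)\le C_\alpha(T+2)^{1-\alpha}V_{1/\alpha}(u)$.
\end{lem}
\begin{proof}
The first bound follows from $\sup_{h\le1}\omega_h\le4\sum_{j\ge0}\omega_{2^{-j}}$ and $\int\omega_h\le2h^{\beta-\alpha}TV_\beta(u)$.

For the second, let $p=1/\alpha$ and assume $V=V_p(u)<\infty$. Let $F(t)$ be the $p$-th power of the $p$-variation of $u$ on $(-\infty,t]$. Then $F$ is nondecreasing, $0\le F\le V^p$, and $|u(t')-u(t)|\le|F(t')-F(t)|^\alpha$. Thus $\omega_h\le2(F^*)^\alpha$, where $F^*(t)=\sup_{h>0}h^{-1}(F(t+h)-F(t-h))$. The Hardy--Littlewood inequality for measures gives $|\{F^*>y\}|\le CV^p/y$. For $h\le1$, $\omega_h$ vanishes outside $[-1,T+1]$. Therefore
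\[
\MM_\alpha(u)\le2\int_0^\infty\alpha y^{\alpha-1}\min(T+2,\,CV^p/y)\,\dd y\le C_\alpha(T+2)^{1-\alpha}V .\qedhere
\]
\end{proof}

\subsection{Definition of propagators for rough controls}

\begin{prop}\label{Plimit}
Let $(A,B)$ satisfy Hypothesis \ref{H1}, let $\alpha/2<s\le r$, and let $u$ be a control. Assume that $\|X^u_\pi(t,t_0)\pi\psi\|_s\le R\|\psi\|_s$ for all $\pi,t,t_0,\psi$. Then $u$ is $s$-admissible, and every truncation $\pi$ of level $\Lambda$ satisfies
\begin{equation}\label{rate}
\|\Upsilon^u_{t,t_0}\psi-X^u_\pi(t,t_0)\pi\psi\|\le\big(1+2d_1R^2\|u\|_{L^1}\big)^{1/2}\Lambda^{\alpha/2-s}\|\psi\|_s .
\end{equation}
A solution of \eqref{main} that is bounded in $\HH_{\max(0,\alpha-s)}$ is determined by its initial value.
\end{prop}
\begin{proof}
Let $x$ solve the system truncated by $\pi$. Let $y$ solve either \eqref{main} or the system truncated by some $\pi'\ge\pi$. Skew-symmetry gives $\frac{\dd}{\dd t}\langle x,y\rangle=-u\langle Bx,(1-\pi)y\rangle$. By \eqref{scale},
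\begin{equation}\label{pair}
\Big|\frac{\dd}{\dd t}\langle x,y\rangle\Big|\le d_1|u|\,\|x\|_s\,\|(1-\pi)y\|_{\alpha-s}.
\end{equation}
Take $\psi\in\HH_s$, $x=X^u_\pi(\cdot,t_0)\pi\psi$ and $y=X^u_{\pi'}(\cdot,t_0)\pi'\psi$. The norms $\|x\|$ and $\|y\|$ are constant, and $\|(1-\pi)y\|_{\alpha-s}\le\Lambda^{\alpha-2s}\|y\|_s$. Hence
\[
\|x(t)-y(t)\|^2\le\big(\Lambda^{-2s}+2d_1R^2\|u\|_{L^1}\Lambda^{\alpha-2s}\big)\|\psi\|_s^2 .
\]
Along the spectral projections of $|A|$ on $[0,N]$, the truncated trajectories are thus Cauchy, uniformly in $t,t_0$. Call the limit $\Upsilon^u_{t,t_0}\psi$. These projections eventually dominate any given truncation, which proves \eqref{rate}. By density, the convergence holds for every $\psi\in\HH$.

Strong continuity, conservation of the norm, the composition law and the integrated equation all pass to the limit. The composition law holds for times in any order, so the limit is unitary. The bound in $\HH_s$ follows by lower semicontinuity of the norm.

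Finally, let $y$ be a solution bounded in $\HH_{\max(0,\alpha-s)}$ with $y(t_0)=0$. Apply \eqref{pair} with $x=X^u_\pi(\cdot,t)\pi\phi$ and $\phi\in\HH_s$. This gives
\[
|\langle\pi\phi,y(t)\rangle|\le d_1R\|\phi\|_s\int|u|\,\|(1-\pi)y\|_{\alpha-s}.
\]
The right side tends to zero along the spectral projections, by dominated convergence. So $y(t)=0$.
\end{proof}

By uniqueness, $\Upsilon^u$ agrees with the propagator of \cite{Kato,BCC} whenever both are defined. Theorem \ref{T2} follows from Propositions \ref{Papriori} and \ref{Plimit}, lower semicontinuity, and Lemma \ref{L4}.

For the sufficiency in Theorem \ref{T1}, assume Hypothesis \ref{H2} and $TV_\alpha(u)<\infty$, and take $\kappa$ large. If $\alpha<1$, apply Theorem \ref{T2}(a) at an order strictly between $\max(s,\alpha/2)$ and $r$. If $\alpha=1$, apply \eqref{kato} and Proposition \ref{Plimit} at order $1$. In both cases, interpolation gives the order $s$.

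\section{Good Galerkin Approximations}\label{S3}

Suppose that $\HH$ has a Hilbert basis $(\phi_j)_{j\ge1}$ with $\ii A\phi_j=e_j\phi_j$, where $e_j$ is nondecreasing and tends to infinity. Let $\pi_N$ be the projection on the span of $\phi_1,\dots,\phi_N$.

\begin{prop}\label{PGGA}
Let $(A,B)$ satisfy Hypothesis \ref{H1} with $r=\alpha$, and let $\mathbf U$ be a set of controls bounded in $L^1\cap L^\infty$. Assume one of the following.
\begin{enumerate}
\item[(i)] $s=\alpha<1$ and $\MM_\alpha$ is bounded on $\mathbf U$.
\item[(ii)] $\alpha/2<s<\alpha<1$, Hypothesis \ref{H2} holds, and $TV_\alpha$ is bounded on $\mathbf U$.
\item[(iii)] $s=\alpha=1$, $TV_1$ is bounded on $\mathbf U$, and $d_\kappa\sup_{\mathbf U}\|u\|_{L^\infty}\le1/2$ for some $\kappa$.
\end{enumerate}
Then there is $C$ such that, for all $u\in\mathbf U$, $t\in\R$, $N\ge1$ and $\psi\in\HH_s$,
\[
\|\Upsilon^u_{t,0}\psi-X^u_{\pi_N}(t,0)\pi_N\psi\|\le C(1+e_{N+1})^{\alpha/2-s}\|\psi\|_s .
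\]
For every $\psi\in\HH$, the left side tends to zero uniformly in $u\in\mathbf U$ and $t\in\R$.
\end{prop}
\begin{proof}
Proposition \ref{Papriori}, or \eqref{kato} in case (iii), applies with a single $\kappa$ for all $u\in\mathbf U$. So $R$ in \eqref{rate} is uniform on $\mathbf U$. The truncation $\pi_N$ has level $1+e_{N+1}$. The last claim follows by density.
\end{proof}

By Lemma \ref{L4}, case (i) includes the bounded sets of $L^1\cap BV$, and hence the Good Galerkin Approximation property proved in \cite{BCC}. Case (iii) covers the exponent $\alpha=1$, which is excluded there. Related stability bounds for Hamiltonians with constant form domain, and their use in finite dimensional approximation, appear in \cite{BLP}.

\section{Necessity of the condition on the control}\label{S4}

In this section $0<\alpha\le1$, and $u$ is a control supported in $[0,T]$ with $TV_\alpha(u)=\infty$. Rescaling time multiplies $A$ and $B$ by a constant, so we may assume $T=2\pi$.

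\subsection{Reduction to finite dimension}

\begin{prop}\label{Pblock}
For all $G\ge1$ and $\gamma>0$, there are $E\ge G$, Hermitian matrices $K,W$, and a solution of $\ii\psi'=(K+uW)\psi$, such that the spectrum of $K$ lies in $[E/8,(G+5)E]$ and
\[
\|W\|\le\gamma E^\alpha,\qquad
\|K^s\psi(0)\|\le C_sE^s\quad(s\ge0),\qquad
\|\mathbf 1_{[GE,\infty)}(K)\psi(2\pi)\|\ge\tfrac12 .
\]
The constant $C_s$ depends only on $s$.
\end{prop}

This proposition completes the proof of Theorem \ref{T1}. Apply it with $G=n$ and $\gamma=e^{-n}$, and set $A=-\ii\bigoplus_nK_n$ and $B=-\ii\bigoplus_nW_n$. Since $E_n\to\infty$, $A$ has compact resolvent. For every $r\ge\alpha$,
\[
d_\kappa\le\sup_n\,(8n+40)^re^{-n}\Big(\frac{E_n}{\kappa+E_n/8}\Big)^\alpha\longrightarrow0\qquad(\kappa\to\infty).
\]
Every solution of \eqref{main} splits along the blocks, so the only possible propagator is the direct sum of the block propagators. On the $n$-th block, the norm of $\Upsilon^u_{T,0}$ in $\HH_s$ is at least $c_sn^s$, with $c_s>0$. By the closed graph theorem, $\Upsilon^u_{T,0}$ does not map $\HH_s$ into itself for any $s>0$.

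\subsection{Proof of Proposition \ref{Pblock}}
We let a narrow wave packet travel around a circle at unit speed, so that its position records the time. The potential is shaped so that the variations of $u$ increase the momentum of the packet. We then remove all modes outside a band of positive frequencies.

Extend $u|_{[0,2\pi)}$ periodically and put $m=\|u\|_{L^\infty}$. Norms are taken on $\R/2\pi\mathbf Z$ unless stated otherwise. Fix an even real Schwartz function $\theta$ whose Fourier transform equals $1$ on $[-1/2,1/2]$ and is supported in $[-1,1]$. Let $\theta_\nu(t)=\nu\theta(\nu t)$. Constants $C,C_0$ are absolute, and $C_G$ depends only on $G$.

We use Bernstein's inequality $\|F'\|_{L^\infty}\le\nu\|F\|_{L^\infty}$ for trigonometric polynomials of degree at most $\nu$. We also use
\begin{equation}\label{bohr}
\|F\|_{L^q}\le C\nu^{-1}\|F'\|_{L^q}\quad(q=1,\infty)\qquad\text{if $F$ has no Fourier mode in }[-\nu/2,\nu/2],
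\end{equation}
which holds because $F=F-\theta_{\nu/2}*F$.

\medskip\noindent\emph{Step 1: choice of a frequency.}
For $\nu\ge1$, let $\mu(\nu)=\|(\theta_\nu*u)'\|_{L^1}$, so that $\mu(\nu)\le Cm\nu$. We claim that $\nu^{\alpha-1}\mu(\nu)$ is unbounded. Otherwise \eqref{bohr} gives $\|\theta_{2\nu}*u-\theta_\nu*u\|_{L^1}=O(\nu^{-\alpha})$, and a dyadic summation gives $\|u-\theta_\nu*u\|_{L^1}=O(\nu^{-\alpha})$. For $h=1/\nu$ we would get
\[
\|u(\cdot+h)-u\|_{L^1}\le2\|u-\theta_\nu*u\|_{L^1}+h\mu(\nu)=O(h^\alpha).
\]
Returning to the original control on $\R$ adds at most $2mh$. This contradicts $TV_\alpha(u)=\infty$.

Given $\nu_0$, choose an integer $k\ge0$ maximizing $16^{-k}\mu(4^k\nu_0)$, and put $\nu=4^k\nu_0$. Then $\mu(4\nu)\le16\mu(\nu)$ and $\nu^{\alpha-1}\mu(\nu)\ge\nu_0^{\alpha-1}\mu(\nu_0)$. There is therefore a sequence of frequencies $\nu\to\infty$ along which
\begin{equation}\label{nu}
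\nu^{\alpha-1}\mu(\nu)\to\infty,\qquad\mu(4\nu)\le16\mu(\nu).
\end{equation}
We take $\nu$ in this sequence and $M\ge4$, both to be fixed in Step 5, and we set
\[
E=M\nu,\qquad w=GE/\mu(\nu).
\]
The ratio $w/E$ does not depend on $M$ and tends to zero along the sequence.

\medskip\noindent\emph{Step 2: the potential and the phase.}
Let $\sigma=\operatorname{sign}(\theta_\nu*u)'$, and let $b$ be $\theta_\nu*\sigma$ minus its mean. Then $b$ is a real trigonometric polynomial of degree at most $\nu$, and $|b|\le C$. Let $\beta$ be a real primitive of $b$, and let $v=\theta_{4\nu}*u$. For $0\le t\le2\pi$, define
\[
\Gamma_t(y)=w\int_0^tu(\tau)b(y+\tau)\,\dd\tau,\qquad
\Phi_t(y)=-w\int_0^tv'(\tau)\beta(y+\tau)\,\dd\tau,\qquad
\Psi_t=\Gamma_t-\Phi_t .
\]
These are real trigonometric polynomials in $y$ of degree at most $\nu$. By \eqref{nu}, $w\|v'\|_{L^1}\le16GE$. Hence
\begin{equation}\label{Phi}
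\int_0^{2\pi}\|\partial_t\partial_y\Phi_t\|_{L^\infty}\,\dd t\le CGE,\qquad
\|\partial_y^2\Phi_t\|_{L^\infty}\le CGE\nu .
\end{equation}
An integration by parts gives
\[
\partial_y\Psi_t(y)=w\big[v(\tau)b(y+\tau)\big]_{\tau=0}^{\tau=t}+w\int_0^t(u-v)(\tau)\,b'(y+\tau)\,\dd\tau .
\]
The function $u-v$ has no mode in $[-2\nu,2\nu]$, so the last integrand has no mode in $[-\nu,\nu]$. It is bounded by $Cm\nu$. Applying \eqref{bohr} to its primitive of mean zero, we obtain
\begin{equation}\label{Psi}
\|\partial_y\Psi_t\|_{L^\infty}\le C_0mw .
\end{equation}

Since $\theta_\nu'$ is odd, $-\int_0^tub'=\int_\R\sigma\cdot\theta_\nu'*(u\mathbf 1_{[0,t]})$. Moreover,
\[
\big\|\theta_\nu'*(u\mathbf 1_{[0,t]})-\mathbf 1_{[0,t]}\,(\theta_\nu'*u)\big\|_{L^1(\R)}
\le2m\int_\R|\tau\theta_\nu'(\tau)|\,\dd\tau\le Cm .
\]
Together with \eqref{Psi}, this shows that
\[
\xi(t):=E-\partial_y\Phi_t(0)=E+w\int_0^t|(\theta_\nu*u)'|+O(mw),
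\]
with an absolute implied constant. From now on $\nu$ is so large that
\begin{equation}\label{small}
0.9E\le\xi(t)\le(G+1.1)E,\quad\xi(2\pi)\ge(G+0.9)E,\quad C_0mw\le\frac E{10},\quad\frac wE\le e^{-16C_0m}<1 .
\end{equation}

\medskip\noindent\emph{Step 3: an approximate solution.}
Let $D=-\ii\partial_y$ and $\delta=(\nu E)^{-1/2}$. Fix $\varphi\in C_c^\infty(-1,1)$ with $\|\varphi\|_{L^2}=1$, and set
\[
f(y)=\delta^{-1/2}\varphi(y/\delta)e^{\ii Ey}\quad(|y|\le\pi),\qquad g_t=e^{-\ii\Phi_t}f .
\]
By \eqref{Phi},
\begin{equation}\label{conc}
\|(D-\xi(t))g_t\|\le C\delta^{-1}+CGE\nu\delta\le C_GEM^{-1/2}.
\end{equation}
Let $\Pi_0$, $\Pi_1$ and $\Pi$ be the spectral projections of $D/E$ on $[3/4,G+2]$, $[1/4,G+4]$ and $[1/8,G+5]$. By \eqref{small} and \eqref{conc},
\begin{equation}\label{tail}
\|(1-\Pi_0)g_t\|\le C_GM^{-1/2}.
\end{equation}
Choose a smooth $\chi:\R\to[0,1]$, depending only on $G$, that equals $1$ on $[1/2,G+3]$ and is supported in $[1/4,G+4]$. Define
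\[
\zeta_t=e^{-\ii tD}e^{-\ii\Psi_t}\chi(D/E)g_t .
\]
Since $e^{\ii tD}be^{-\ii tD}=b(\cdot+t)$ and $\partial_t(\Phi_t+\Psi_t)=wu(t)b(\cdot+t)$, we find
\[
\mathcal R_t:=(\ii\partial_t-D-u(t)wb)\zeta_t=e^{-\ii tD}e^{-\ii\Psi_t}\,[\chi(D/E),\partial_t\Phi_t]\,g_t .
\]
Writing $\chi(D/E)$ as a Fourier integral of translations shows that the commutator has norm at most $C_GE^{-1}\|\partial_t\partial_y\Phi_t\|_{L^\infty}$. It vanishes on the range of $\Pi_0$, because $\partial_t\Phi_t$ has degree at most $\nu\le E/4$. By \eqref{Phi} and \eqref{tail},
\begin{equation}\label{res}
\int_0^{2\pi}\|\mathcal R_t\|\,\dd t\le C_GM^{-1/2}.
\end{equation}

\medskip\noindent\emph{Step 4: removal of the outer modes.}
Let $\eta>0$. On trigonometric polynomials, $e^{\pm\eta D}e^{-\ii\Psi_t}e^{\mp\eta D}$ is the multiplication by $e^{-\ii\Psi_t(y\mp\ii\eta)}$. Taylor's formula, Bernstein's inequality and \eqref{Psi} give
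\[
|\Psi_t(y\mp\ii\eta)-\Psi_t(y)|\le C_0mw\,e^{\nu\eta}/\nu .
\]
The modes discarded by $\Pi$ are at distance at least $E/8$ from those kept by $\Pi_1$. Treating the upper and the lower modes separately, we get
\[
\|(1-\Pi)\zeta_t\|\le\|(1-\Pi)e^{-\ii\Psi_t}\Pi_1\|\le2\exp\big(-\eta E/8+C_0mw\,e^{\nu\eta}/\nu\big).
\]
Choose $\eta$ with $e^{\nu\eta}=E/w$. By \eqref{small},
\begin{equation}\label{leak}
\|(1-\Pi)\zeta_t\|\le2e^{C_0mM}(w/E)^{M/8}\le2(w/E)^{M/16}.
\end{equation}

On the finite dimensional range of $\Pi$, let $K=D$ and $W=w\Pi b\Pi$. Let $\psi$ solve $\ii\psi'=(K+uW)\psi$ with $\psi(0)=\zeta_0=\chi(D/E)f$. Since $\delta^{-1}\le E$, we have $\|K^s\psi(0)\|\le\||D|^sf\|\le C_sE^s$. Furthermore,
\[
(\ii\partial_t-K-uW)\Pi\zeta_t=\Pi\mathcal R_t+uw\,\Pi b(1-\Pi)\zeta_t .
\]
Consider the unit vector $\zeta^*=e^{-\ii\Psi_{2\pi}}g_{2\pi}$, and note that $e^{-2\pi\ii D}=1$. Duhamel's formula, \eqref{tail}, \eqref{res} and \eqref{leak} give
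\[
\|\psi(2\pi)-\zeta^*\|\le C_GM^{-1/2}+C(1+mw)(w/E)^{M/16}.
\]
By \eqref{Psi}, \eqref{small} and \eqref{conc}, $\|(D-\xi(2\pi))\zeta^*\|\le E/10+C_GEM^{-1/2}$. The part of $\zeta^*$ on the modes below $GE$ thus has norm at most $1/9+C_GM^{-1/2}$. Consequently,
\begin{equation}\label{final}
\|\mathbf 1_{[GE,\infty)}(K)\psi(2\pi)\|\ge\tfrac89-C_GM^{-1/2}-C(1+mw)(w/E)^{M/16}.
\end{equation}

\medskip\noindent\emph{Step 5: choice of the parameters.}
We have $\|W\|\le Cw$ and
\[
\frac w{E^\alpha}=\frac{GM^{1-\alpha}}{\nu^{\alpha-1}\mu(\nu)} .
\]
If $\alpha<1$, first fix $M\ge16/(1-\alpha)$ with $C_GM^{-1/2}\le1/9$. Then let $\nu\to\infty$ along \eqref{nu}. We get $w/E^\alpha\to0$, and the last term of \eqref{final} is eventually at most $C(1+mE^\alpha)/E$, which tends to zero.

If $\alpha=1$, first fix $\nu$ so that \eqref{small} holds and $Cw/E\le\gamma$. Then let $M\to\infty$. The ratio $w/E<1$ stays fixed and $w\le M\nu$, so both error terms in \eqref{final} tend to zero.

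In both cases $E\to\infty$, and all the requirements are eventually met. \qed

\section{Examples}\label{S5}

\subsection{A tri-diagonal system}
Let $0<\alpha<1$ and let $(\phi_k)_{k\ge0}$ be a Hilbert basis. Set $\ii A\phi_k=2^k\phi_k$. Let $W=\ii B$ have entries $\langle\phi_{k+1},W\phi_k\rangle=\langle\phi_k,W\phi_{k+1}\rangle=2^{k\alpha}$, all other entries being zero. This pair satisfies Hypothesis \ref{H1} for every $r\ge\alpha$. We drive it by resonant transfers, as in \cite{Chambrion}.

\begin{prop}\label{Pblow}
There is a compactly supported control $u$, with $TV_\alpha(u)<\infty$ and H\"older continuous of every order $\sigma<\alpha$, that is not $s$-admissible for this pair for any $s>0$. In particular, $V_p(u)<\infty$ for every $p>1/\alpha$.
\end{prop}
\begin{proof}
For $k\ge k_0\ge1$, put $\tau_k=2\pi2^{-k}\lceil2^k/k^2\rceil\asymp k^{-2}$ and $a_k=\pi2^{-k\alpha}/\tau_k$. Let $t_{k_0}=0$, $t_{k+1}=t_k+\tau_k$ and $T=\lim t_k<\infty$. Define
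\[
u(t_k+t)=a_k\sin(2^kt)\quad(0\le t\le\tau_k),\qquad u=0\text{ outside }[0,T).
\]
The $k$-th burst, extended by zero, has $\sigma$-H\"older seminorm at most $Ca_k2^{k\sigma}$. This is summable for $\sigma<\alpha$. Also,
\[
\|u(\cdot+h)-u\|_{L^1}\le C\sum_k2^{-k\alpha}\min(1,2^kh)\le Ch^\alpha .
\]

On compact subintervals of $[0,T)$ the control is Lipschitz, so the propagator is defined there. During the $k$-th burst, the equation in the interaction picture is $\ii x'=\mathcal V(t)x$, with $\mathcal V(t)=a_k\sin(2^kt)e^{-tA}We^{tA}$. On the span of $\phi_k$ and $\phi_{k+1}$, write $\mathcal V=\mathcal V_0+\mathcal V_1(t)$, where
\[
\mathcal V_0\phi_k=\frac{\ii\pi}{2\tau_k}\phi_{k+1},\qquad
\mathcal V_0\phi_{k+1}=-\frac{\ii\pi}{2\tau_k}\phi_k .
\]
The remainder $\mathcal V_1$ takes values in the span of $\phi_{k-1},\dots,\phi_{k+2}$. It is a sum of boundedly many terms of norm $O(k^2)$, each oscillating at a frequency of modulus at least $2^{k-1}$. Hence $Y(t)=\int_0^t\mathcal V_1$ is $O(k^22^{-k})$.

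The function $x_0(t)=\cos(\frac{\pi t}{2\tau_k})\phi_k+\sin(\frac{\pi t}{2\tau_k})\phi_{k+1}$ solves $\ii x_0'=\mathcal V_0x_0$, and
\[
(\ii\partial_t-\mathcal V)(x_0-\ii Yx_0)=Yx_0'+\ii\mathcal VYx_0=O(k^42^{-k}).
\]
By Duhamel's formula, $\Upsilon^u_{t_{k+1},t_k}\phi_k$ equals $\phi_{k+1}$, up to a phase and an error $O(k^22^{-k})$. For $k_0$ large, these errors sum to less than $1/2$. Then $|\langle\phi_k,\Upsilon^u_{t_k,0}\phi_{k_0}\rangle|\ge1/2$ for all $k\ge k_0$. This trajectory is unbounded in every $\HH_s$ with $s>0$, and it has no limit in $\HH$ as $t\to T$.
\end{proof}

So the exponent $1/\alpha$ in Theorem \ref{T2}(b) is optimal, and the smallness in Theorem \ref{T2}(a) is needed. For $\alpha<1$, Hypothesis \ref{H2} cannot be replaced by Hypothesis \ref{H1} in Theorem \ref{T1}.

\subsection{A family of two-level systems}
We show that no estimate of order $s>r$ holds in general, even for $\alpha$-H\"older controls and under Hypothesis \ref{H2}. Let $\alpha<1$ and $u(t)=\sum_{l\ge1}2^{-l\alpha}\cos(2^lt)$ on $[0,2\pi]$. Take the direct sum over $k\ge1$ of the systems
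\[
\ii A_k=\begin{pmatrix}k&0\\0&k+2^k\end{pmatrix},\qquad
\ii B_k=w_k\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad w_k=k^{-1}2^{k(\alpha-r)} .
\]
Then $d_\kappa\le C\kappa^{-\alpha}$. The function $F(t)=\int_0^tu(\tau)e^{\ii2^k\tau}\,\dd\tau$ satisfies $|F|\le C2^{-k\alpha}$ and $F(2\pi)=\pi2^{-k\alpha}$.

Start from the lower level of the $k$-th block. In the interaction picture, the amplitudes satisfy $x_1(0)=1$, $|x_1'|\le Cw_k$ and $x_2'=-\ii w_kF'x_1$. An integration by parts gives
\[
|x_2(2\pi)|\ge w_k2^{-k\alpha}(\pi-Cw_k)\ge k^{-1}2^{-kr}
\]
for large $k$. The $\HH_s$ norm is thus multiplied by at least $c\,k^{-1-s}2^{k(s-r)}$, which is unbounded when $s>r$.

\subsection{The anharmonic oscillator}
The toy model of \cite{BCC} is $\ii A=(-\Delta+x^2)^a$ and $\ii B=x^\beta$ on $L^2(\R)$, with $a$ and $\beta$ positive integers. In the Hermite basis, $\ii A$ has eigenvalues $(2k+1)^a$, and $x^\beta$ is a band matrix with entries $O((1+k)^{\beta/2})$. If $\beta<2a$, Hypothesis \ref{H1} therefore holds with $\alpha=\beta/(2a)$ and every $r\ge\alpha$. By Theorem \ref{T2}(b), every compactly supported control of finite $2a/\beta$-variation defines a propagator that is bounded on every $\HH_s$, $s>0$, and in particular on $D(A)$.

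\subsection{Singular potentials}
Let $\Omega\subset\R^3$ be any open set, let $\ii A$ be the Dirichlet realization of $-\Delta$, and let $\ii B$ be the multiplication by a real function $W$. Take $\alpha=r=1/2$, so that $\HH_r=H^1_0(\Omega)$.

If $|W(x)|\le C(1+|x|^{-1})$, Hardy's inequality gives Hypothesis \ref{H1}. Every compactly supported control of finite $2$-variation then keeps the physical energy $\|\nabla\psi\|^2$ bounded, for data in $H^1_0(\Omega)$.

If $W\in L^3+L^\infty$, its $L^3$ part can be made arbitrarily small, and Sobolev's inequality gives Hypothesis \ref{H2}. Every compactly supported control with $TV_{1/2}(u)<\infty$ is then $s$-admissible for $0<s<1/2$. This includes on--off controls with infinitely many pulses, provided their lengths $\ell_k$ satisfy $\sum_k\ell_k^{1/2}<\infty$.

\section{Conclusion}
For couplings of order $\alpha$ with relative bound zero, the seminorm $TV_\alpha$ decides exactly which bounded, compactly supported controls satisfy the energy estimates of Theorem \ref{T1} for all pairs. Bounded variation is the case $\alpha=1$ of this criterion.

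Two questions remain open for $\alpha<1$: the exact class of controls when the relative bound is arbitrary, and the exact class at the endpoint $s=r$. In both cases we have proved that $\MM_\alpha(u)<\infty$ is sufficient and that $TV_\alpha(u)<\infty$ is necessary.

\end{document}
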